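\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\LARGE \bf
A cube-root law for the $l_2$ sensitivity of positive observers\\ at the stability boundary
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the $l_2$ sensitivity of an observer, and hence the noise needed for differential privacy, can be made if the observer is given $m$ steps to settle. We find the optimal order in $m$ for every positive linear system that has spectral radius one and admits a positive linear observer. Let $\nu$ be the size of the largest Jordan block of the eigenvalue $1$. Without positivity the optimal order is $m^{-1/2}$, and for $\nu=1$ positivity costs only a constant factor. For every $\nu\geq2$ the optimal order for positive linear observers is $m^{-1/6}$, and no order-preserving observer does better, even if it is nonlinear and time-varying. For positive Luenberger observers, when they exist, the optimal order is $(\log m/m)^{1/(2\cdot3^{\nu-1})}$. The same exponents govern linear observers when the system matrix is scaled to be slightly unstable. For arbitrary $(\epsilon,\delta)$-differentially private mechanisms and $\nu\geq2$, requiring an order-preserving mean raises the optimal worst-case standard deviation from order $m^{-1}$ to order $m^{-1/2}$.
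\end{abstract}

\section{Introduction}
Traffic monitoring and public health surveillance systems publish estimates that are computed from measurements of people. Differential privacy \cite{DMNS} limits what these estimates can reveal about any one person. Le Ny and Pappas \cite{LeNyPappas} showed that a dynamical system can be made differentially private by adding Gaussian noise in proportion to its $l_2$ sensitivity. Lowering the gain of an observer tends to reduce its sensitivity, but also slows its convergence \cite{LeNy}. A designer therefore needs to know how much speed must be given up for a given reduction in noise.

The models in these applications are often positive systems, and the design of positive observers for them has a substantial literature \cite{Hof,RamiTadeo,Hardin,BackAstolfi,Ohlin}. McGlinchey and Mason brought privacy into this subject. They gave upper bounds for the $l_1$ sensitivity \cite{MM17,MM20} and the $l_2$ sensitivity \cite{MM18} of a Luenberger observer and studied how to minimise them over positive observers. In \cite{MM20} the $l_1$ bound is also minimised at a prescribed convergence rate for single-output systems. These results concern upper bounds within one class of observers, so they do not show what positivity itself costs. The paper \cite{MM18} closes by asking which combinations of sensitivity and convergence are possible. It also leaves open the boundary case in which the system matrix has norm one.

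We answer this question, up to constant factors, at the stability boundary, where the system matrix $A$ has spectral radius one. This covers closed compartmental systems, cumulative counts of a conserved population, and position--velocity models. Suppose that the system has a positive linear observer, and let $\nu$ be the size of the largest Jordan block of $A$ at $1$. If the observer must settle within $m$ steps, the least sensitivity has the following order.
\begin{itemize}
\item With no positivity requirement it is $m^{-1/2}$.
\item For positive linear observers it is $m^{-1/2}$ if $\nu=1$ and $m^{-1/6}$ for every $\nu\geq2$. The same holds for the much larger class of causal order-preserving maps.
\item For positive Luenberger observers, if there are any, it is $(\log m/m)^{1/(2\cdot3^{\nu-1})}$.
\end{itemize}
Thus for $\nu\geq2$ positivity replaces the optimal sensitivity by its cube root. The Luenberger form takes one more cube root for each further increase in $\nu$. For a fully measured triple integrator and large $m$, halving the noise multiplies the settling time by roughly $2^2$, $2^6$ and $2^{18}$ in the three cases.

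The obstruction is related to the saturation of positive operators in approximation theory \cite{Korovkin}: an average of past values with nonnegative weights must lag behind a trend. For nonlinear observers we measure the effect of this lag on a discrete cube of inputs, an idea that goes back to Enflo \cite{Enflo}. The matching design places a small weight on a very long delay, and this keeps the exponent from deteriorating with $\nu$.

\subsection{Outline of paper}
Section \ref{Sec:DP} fixes the setting and states the problem. Section \ref{Sec:main} contains the main theorem, the lower bounds and the observers that attain them. Luenberger observers are treated in Section \ref{Sec:Lue}. Section \ref{Sec:ext} deals with general privacy mechanisms and with slightly unstable systems.

\section{Differential Privacy and Positive Observers}
\label{Sec:DP}
Inequalities between vectors, matrices or signals are entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the vector of ones and $\chi_S$ for the indicator sequence of a set $S$. For a sequence $g$ of scalars, vectors or matrices, $\|g\|=(\sum_j\|g_j\|^2)^{1/2}$ and $\|g\|_1=\sum_j\|g_j\|$. We often use Young's inequality $\|f*g\|\leq\|f\|_1\|g\|$.

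The system to be observed is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k),\qquad y(k)=Cx(k),
\end{equation}
with $A\in\mathbb R^{n\times n}_+$ and $C\in\mathbb R^{p\times n}_+$. Fix $K>0$ and $0\leq\alpha<1$. As in \cite{LeNy,MM18}, two signals are adjacent, written $y\sim y'$, if for some $k_0\geq0$ they agree before time $k_0$ and
\[
\|y(k)-y'(k)\|\leq K\alpha^{k-k_0}\qquad(k\geq k_0).
\]
In particular, changing one sample by at most $K$ gives an adjacent signal. The $l_2$ sensitivity of a map $\Phi$ between signals is
\[
\Delta(\Phi)=\sup_{y\sim y'}\|\Phi(y)-\Phi(y')\|.
\]
A randomised map $M$ is $(\epsilon,\delta)$-differentially private if
\[
\mathbb P(M(y)\in S)\leq e^\epsilon\,\mathbb P(M(y')\in S)+\delta
\]
for all $y\sim y'$ and all measurable $S$. For $\epsilon>0$ and $0<\delta<1/2$ there is a constant $\kappa_{\delta,\epsilon}$ such that adding white Gaussian noise of standard deviation $\kappa_{\delta,\epsilon}\Delta(\Phi)$ to $\Phi(y)$ achieves this. Further processing of the result preserves the guarantee \cite{LeNyPappas}.

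We write $f\lesssim g$ if $f\leq cg$, and $f\asymp g$ if also $g\lesssim f$. Here and below, $c$ is a positive constant that may change from line to line. It depends only on $A,C,K,\alpha$ and, where they appear, $\epsilon,\delta$.

\subsection{Classes of observers}
An \emph{observer} is any causal map $\Phi:y\mapsto z$ such that $z(k)-x(k)\to0$ along every solution of \eqref{eq:sys} with $x(0)\geq0$. It is \emph{order preserving} if
\[
0\leq w\leq w'\quad\Longrightarrow\quad\Phi(Cw)\leq\Phi(Cw')
\]
for all signals $w,w'$ with values in $\mathbb R^n$. This holds in particular if $y\leq y'$ implies $\Phi(y)\leq\Phi(y')$, as for the monotone systems of \cite{AngeliSontag}.

A \emph{linear observer} is an observer of the form
\begin{equation}\label{eq:lin}
\xi(k+1)=F\xi(k)+Gy(k),\qquad z(k)=H\xi(k),
\end{equation}
of any finite order, with $\xi(0)=0$ and $\rho(F)<1$. Its impulse response is $g_j=HF^{j-1}G$, $j\geq1$. It is \emph{positive} if $F$, $H$ and $GC$ are nonnegative. In that case $g_jC\geq0$, so the observer is order preserving.

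A \emph{positive Luenberger observer} \cite{RamiTadeo,MM18} has $F=A-LC$, $G=L$ and $H=I$, where
\begin{equation}\label{eq:feas}
0\leq LC\leq A,\qquad\rho(A-LC)<1.
\end{equation}
Such a gain always exists if $C=I$. All our results remain true if $G\geq0$ is required throughout, because each construction starts from a given observer and keeps this property.

\begin{lemma}\label{lem:H2}
A stable system \eqref{eq:lin} with impulse response $g$ satisfies
\[
\frac{K}{\sqrt p}\|g\|\leq\Delta\leq\frac{K}{1-\alpha}\|g\|.
\]
\end{lemma}
\textbf{Proof:} The response to a single input sample $s$ has norm at most $\|g\|\|s\|$. Summing over the samples of $y-y'$ gives the upper bound. For the lower bound, change one coordinate of one sample by $K$, and average the squared norm of the response over the $p$ coordinates. \hfill$\square$

Our results on the sensitivity of linear observers therefore also describe their amplification of white measurement noise.

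\begin{definition}\label{def:settle}
For an observer $\Phi$ put
\[
e_k=\sup_{x(0)\geq0}\frac{\|z(k)-x(k)\|}{1+\|x(0)\|}.
\]
We say that $\Phi$ \emph{settles by time $m$} if $\sum_{k\geq m}e_k\leq1$.
\end{definition}
Any other positive constant could replace $1$ in the last inequality. Pole locations would not measure speed here, since a long moving average is slow although all its poles are zero.

\begin{problem}\label{prob:main}
Find the infimum of $\Delta(\Phi)$ over the observers of a given class that settle by time $m$.
\end{problem}
For general, order-preserving, positive linear and positive Luenberger observers, we denote these infima respectively by
\[
\Delta_{\rm all}(m)\leq\Delta_{\rm ord}(m)\leq\Delta_{\rm pos}(m)\leq\Delta_{\rm Lue}(m).
\]
If $\rho(A)<1$, the gain $L=0$ shows that all four vanish for large $m$. \emph{From now on we assume that $\rho(A)=1$}, and $\nu$ denotes the size of the largest Jordan block of $A$ at $1$.

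\subsection{Nonnegative matrices of spectral radius one}
The graph of $A$ has an edge $j\to i$ when $A_{ij}>0$. Its strongly connected components are called classes. A class is \emph{basic} if its diagonal block has spectral radius $1$. A \emph{chain} is a sequence of distinct classes, each reachable from the one before. We use two classical facts.
\begin{itemize}
\item Each eigenvalue of modulus one is a root of unity, and its Jordan blocks have size at most $\nu$ \cite{BermanPlemmons}.
\item The largest number of basic classes in a chain is $\nu$. This is Rothblum's index theorem \cite{Rothblum}.
\end{itemize}
Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus one, and let $U$ be its range. For a solution of \eqref{eq:sys} put $x_U(k)=\Pi x(k)$. Then $x-x_U$ decays exponentially. Since $A$ is invertible on $U$, we regard $x_U(k)$ as defined for all $k\in\mathbb Z$.

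\begin{lemma}\label{lem:PF}
(i) There is a nonzero $v\geq0$ with $Av=v$. If $\nu\geq2$, it can be chosen so that $Au=u+v$ for some $u\in\mathbb R^n$.

(ii) There are integers $d,t_0\geq1$ and matrices $Z,Z'\geq0$ with the following property. For every solution and every $k\in\mathbb Z$, the function $t\mapsto x_U(k-td)$ is a polynomial of degree less than $n$, and
\begin{align*}
x_U(k)&=Z\,x_U(k-t_0d),\\
x_U(k)-x_U(k-d)&=Z'x_U(k-t_0d).
\end{align*}
If $\nu=1$ then $Z'=0$.
\end{lemma}
\textbf{Proof:} (i) Let $\Pi_1$ be the spectral projection for the eigenvalue $1$. As $s\downarrow1$, the nonnegative matrix $(s-1)^\nu(sI-A)^{-1}$ tends to $(A-I)^{\nu-1}\Pi_1\neq0$. Let $v$ be a nonzero column of this limit. If $\nu\geq2$, let $u$ be the same column of $(A-I)^{\nu-2}\Pi_1$.

(ii) Choose $d$ so that every eigenvalue of modulus one is a $d$th root of unity. Then $A^d-I$ is nilpotent on $U$, so $Q(t)=(A|_U)^{td}\Pi$ is a matrix polynomial in $t\in\mathbb Z$ of degree less than $n$. It is constant if $\nu=1$. We have $A^{td}\geq0$ and $A^{td}-Q(t)\to0$ as $t\to\infty$. Hence each entry of $Q$ is a nonnegative constant or has a positive leading coefficient. For large $t_0$ the matrices $Z=Q(t_0)$ and $Z'=Q(t_0)-Q(t_0-1)$ are therefore nonnegative, and they satisfy the two identities. \hfill$\square$

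\section{Sensitivity and settling time}
\label{Sec:main}
Our main result solves Problem \ref{prob:main} up to constant factors.

\begin{theorem}\label{thm:main}
Let $A$ and $C$ be nonnegative with $\rho(A)=1$, and suppose that \eqref{eq:sys} has a positive linear observer. For all sufficiently large $m$ the following hold.
\begin{enumerate}
\item[(a)] $\Delta_{\rm all}(m)\asymp m^{-1/2}$, and linear observers attain this order.
\item[(b)] For order-preserving and for positive linear observers,
\[
\Delta_{\rm ord}(m)\asymp\Delta_{\rm pos}(m)\asymp
\begin{cases}m^{-1/2},&\nu=1,\\ m^{-1/6},&\nu\geq2.\end{cases}
\]
\item[(c)] If some $L$ satisfies \eqref{eq:feas}, then
\[
\Delta_{\rm Lue}(m)\asymp\left(\frac{\log m}{m}\right)^{1/(2\cdot3^{\nu-1})}.
\]
\end{enumerate}
\end{theorem}

We prove (a) and (b) in this section and (c) in the next. A small example shows where the exponent $1/6$ comes from.

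\begin{example}\label{ex:double}
Take $\alpha=0$, $C=I$ and
\[
A=\begin{pmatrix}1&0\\1&1\end{pmatrix},
\]
so that $x_1$ is a velocity and $x_2$ a position. The estimate
\[
z_2(k)=\sum_{j=1}^m\big(a_jy_2(k-j)+b_jy_1(k-j)\big)
\]
is exact for $k\geq m$ if and only if $\sum a_j=1$ and $\sum b_j=\sum ja_j$. Sensitivity at most $K\eta$ requires $\|a\|,\|b\|\leq\eta$. If $a\geq0$, then for every $N>0$,
\[
\sum_j ja_j\geq N-\sum_{j<N}(N-j)a_j\geq N-\eta\sqrt{N^3/3}.
\]
Taking $N=4/(3\eta^2)$ shows that the mean delay $\sum ja_j$ is at least $4/(9\eta^2)$. The velocity weights must make up for this delay, but $\sum b_j\leq\eta\sqrt m$. Hence
\[
m\geq\tfrac{16}{81}\,\eta^{-6}.
\]
With weights of both signs, we can average $y_1$ and extrapolate a least squares line through $y_2$. This gives $\eta^2=(4m+2)/(m^2-m)$. For $\eta=0.1$ it needs $m=402$ samples, whereas nonnegative weights need more than $197{,}000$.
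\end{example}

\subsection{Bounding the sensitivity from below}
We prove the lower bounds in two norms at once, as both are needed later. Put $\Delta_2=\Delta$ and
\[
\Delta_\infty(\Phi)=\sup_{y\sim y'}\sup_k\|\Phi(y)(k)-\Phi(y')(k)\|.
\]

\begin{proposition}\label{prop:lower}
Let $q\in\{2,\infty\}$ and $\beta=1-1/q$. For large $m$, every observer that settles by time $m$ has $\Delta_q\gtrsim m^{-\beta}$. If $\nu\geq2$ and the observer is order preserving, then
\[
\Delta_q\gtrsim m^{-\beta^2/(1+\beta)}.
\]
The last bound reads $\Delta_2\gtrsim m^{-1/6}$ and $\Delta_\infty\gtrsim m^{-1/2}$.
\end{proposition}
\textbf{Proof:} Take $v$, and $u$ if $\nu\geq2$, from Lemma \ref{lem:PF}. Scale them together so that $\|Cv\|,\|Cu\|\leq K$, and fix $i$ with $v_i>0$. A \emph{move} adds $\pm u$ or $\pm v$ to a signal $w$ at a single time. A move changes $\Phi(Cw)$ by at most $\Delta_q$ in the $l_q$ norm. Let $W=\{m,\dots,2m-1\}$.

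The signals $0$ and $v\chi_{[0,2m)}$ are $2m$ moves apart, and both agree with nonnegative solutions before time $2m$. Sum the difference of the $i$th coordinates of their estimates over $W$. Causality, Definition \ref{def:settle} and H\"older's inequality give
\[
mv_i-2-\|v\|\leq m^\beta\cdot2m\Delta_q.
\]
This proves the first claim. We prove the second in three steps.

\emph{Step 1: a family of inputs.} Let $N\leq m/2$ be a positive integer and $J=\lfloor m/(2N)\rfloor$. For $1\leq l\leq J$ define the tent
\[
\varphi_l(j)=\max\{0,\ N-|j-m-(2l-1)N|\}.
\]
The tents have disjoint supports in $W$, and $\sum_j\varphi_l(j)=N^2$. For signs $\omega\in\{-1,1\}^J$ put $f=\sum_l\omega_l\varphi_l$. This function is integer valued and $1$-Lipschitz, with $|f|\leq N$ and
\begin{equation}\label{eq:fnorm}
\|f\|^2=J(2N^3+N)/3\geq mN^2/6.
\end{equation}
Let $\bar x$ be the solution with $\bar x(0)=(3\|v\|+\|u\|)m\mathbf 1$. For $s\in\{-1,0,1\}$ define
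\[
w^s(j)=\bar x(j)+f(j)v+su\qquad(j<2m),
\]
and $w^s(j)=\bar x(j)$ for $j\geq2m$. Write $z^s=\Phi(Cw^s)$ and $X(k)=z^0_i(k)-\bar x_i(k)$.

\emph{Step 2: order preservation makes $X$ follow $v_if$.} For $0\leq k<2m$, the signal
\[
x^{s,k}(j)=\bar x(j)+\big(f(k)+s(j-k)\big)v+su
\]
solves \eqref{eq:sys}. Its initial state is nonnegative, because $|f(k)-sk|\leq3m$, and has norm at most $cm$. Also $x^{s,k}(k)=w^s(k)$, which shows that $w^s\geq0$. For $s=\pm1$ and $j\leq k$,
\[
s\big(w^s(j)-x^{s,k}(j)\big)=\big(s(f(j)-f(k))+k-j\big)v\geq0.
\]
So up to time $k$ the signal $w^{1}$ lies above a solution and $w^{-1}$ lies below one, with contact at time $k$. Since $\Phi$ is causal and order preserving,
\[
s\big(z^s_i(k)-w^s_i(k)\big)\geq-cm\,e_k\qquad(s=\pm1).
\]
These two inequalities imply
\[
|X(k)-v_if(k)|\leq\sum_{s=\pm1}|z^s_i(k)-z^0_i(k)|+|u_i|+cm\,e_k.
\]
Each of $w^{\pm1}$ is $2m$ moves from $w^0$. Multiply by $|f(k)|\leq N$, sum over $W$, and use H\"older's inequality and $\sum_{k\geq m}e_k\leq1$. For every $\omega$ we obtain
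\begin{equation}\label{eq:follow}
v_i\|f\|^2\leq\langle X,f\rangle+4Nm^{1+\beta}\Delta_q+cNm.
\end{equation}

\emph{Step 3: low sensitivity limits the correlation.} Choose $\omega$ uniformly at random, and let $\omega^l$ be $\omega$ with its $l$th sign reversed. This reversal changes $w^0$ by $2N^2$ moves. The tent $\varphi_l$ is at most $N$ and has fewer than $2N$ nonzero terms. Hence
\begin{align*}
\mathbb E\big[\omega_l\langle X,\varphi_l\rangle\big]
&=\tfrac12\,\mathbb E\big[\omega_l\langle X_\omega-X_{\omega^l},\varphi_l\rangle\big]\\
&\leq N^2\Delta_q\cdot N(2N)^\beta.
\end{align*}
Summing over $l$ gives $\mathbb E\langle X,f\rangle\leq mN^{2+\beta}\Delta_q$. Now average \eqref{eq:follow} over $\omega$, apply \eqref{eq:fnorm} and divide by $mN^2$:
\[
\frac{v_i}{6}\leq\Delta_q\left(N^\beta+\frac{4m^\beta}{N}\right)+\frac cN.
\]
The choice $N=\lceil m^{\beta/(1+\beta)}\rceil$ completes the proof. \hfill$\square$

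\subsection{Tightness of the lower bounds}
Let $\mathcal P$ be the space of real polynomials of degree less than $n$. We call a pair of real sequences $(a,b)$, indexed by $t\geq0$, \emph{exact} if
\begin{equation}\label{eq:exact}
\psi(0)=\sum_ta_t\psi(t)+\sum_tb_t\big(\psi(t)-\psi(t+1)\big)
\end{equation}
for all $\psi\in\mathcal P$. Write $\mu_N=N^{-1}\chi_{[0,N)}$ for the moving average of length $N$. Thus $\|\mu_N\|_1=1$ and $\|\mu_N\|=N^{-1/2}$.

\begin{lemma}\label{lem:weights}
There is a constant $c_0\geq1$, depending only on $n$, such that the following hold for all large integers $T$, with $T_1=\lfloor T/c_0\rfloor$.

(i) There is a sequence $f$ supported in $[0,T)$, with $|f_t|\leq c_0/T$, such that $(f*\mu_{T_1},0)$ is exact.

(ii) For an integer $1\leq N\leq T_1$ put $\theta=c_0N/T\leq1$ and
\[
a=(1-\theta)\,\mu_N*\mu_N+\theta\,\chi_{\{T\}}*\mu_{T_1}*\mu_{T_1}.
\]
There is a sequence $\tilde b$ supported in $[0,T)$, with $0\leq\tilde b_t\leq2\theta$, such that $(a,\tilde b*\mu_{T_1})$ is exact.
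\end{lemma}
\textbf{Proof:} Put $|\psi|_T=T^{-1}\sum_{t=0}^{T-1}|\psi(t)|$. After rescaling time by $T$, these Riemann sums converge to the $L^1[0,1]$ norm, uniformly on the unit sphere of the finite-dimensional space $\mathcal P$. So there is $c_1\geq1$ such that, for all large $T$ and all $\psi\in\mathcal P$,
\begin{equation}\label{eq:poly}
\max_{[0,3T]}|\psi|\leq c_1|\psi|_T,\qquad
\max_{[0,3T]}|\psi'|\leq\frac{c_1}{T}|\psi|_T.
\end{equation}
Set $c_0=6c_1$ and $\bar\psi(t)=T_1^{-1}\sum_{s=0}^{T_1-1}\psi(t+s)$. By \eqref{eq:poly},
\begin{equation}\label{eq:bar}
|\bar\psi-\psi|_T\leq\frac{c_1T_1}{T}|\psi|_T\leq\frac12|\psi|_T,
\end{equation}
and so $|\psi|_T\leq2|\bar\psi|_T$.

Let $\Lambda$ be a linear functional on $\mathcal P$ with $|\Lambda\psi|\leq B|\psi|_T$. As a functional of the vector $(\bar\psi(t))_{0\leq t<T}$, it has norm at most $2B/T$ with respect to the $l_1$ norm. By the Hahn--Banach theorem there is $f$, supported in $[0,T)$, such that $|f_t|\leq2B/T$ and
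\begin{equation}\label{eq:HB}
\Lambda\psi=\sum_tf_t\bar\psi(t)=\sum_t(f*\mu_{T_1})_t\,\psi(t).
\end{equation}
Taking $\Lambda\psi=\psi(0)$ and $B=c_1$ proves (i).

For (ii), let $h_t=\sum_{s>t}a_s$. Since $a$ sums to one, summation by parts shows that $(a,h)$ is exact. The tail sums of a probability sequence add up to its mean. Therefore $h=\theta\chi_{[0,T)}+h'$, where $h'\geq0$ is supported in $[0,3T]$ and $\|h'\|_1\leq N+\theta T_1$. Define
\[
\Lambda\psi=\sum_th_t\psi(t)-\theta\sum_{t=0}^{T-1}\bar\psi(t).
\]
From \eqref{eq:poly}, \eqref{eq:bar} and $\theta T_1\leq N$ we get
\[
|\Lambda\psi|\leq c_1(N+2\theta T_1)|\psi|_T\leq3c_1N|\psi|_T.
\]
Hence \eqref{eq:HB} holds with $|f_t|\leq6c_1N/T=\theta$. Put $\tilde b=\theta\chi_{[0,T)}+f$ and $b=\tilde b*\mu_{T_1}$. Then $0\leq\tilde b\leq2\theta$, and $\sum b_t\psi(t)=\sum h_t\psi(t)$ for all $\psi\in\mathcal P$. As $\mathcal P$ is closed under differences, $(a,b)$ is exact. \hfill$\square$

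The weight $\theta$ at delay $T$ is what makes (ii) work. It contributes the constant $\theta$ to $\tilde b$ throughout $[0,T)$, and this absorbs the signed corrections for all polynomial degrees at once.

\textbf{Proof of Theorem \ref{thm:main}(a) and (b):} The lower bounds are in Proposition \ref{prop:lower}. For the upper bounds, fix one positive linear observer. Call its output $\hat x$, and put $\hat x(j)=0$ for $j<0$. Its error is the output of an autonomous linear system and tends to zero, so it decays exponentially. Thus there is $r\in(0,1)$, larger than the spectral radius of this observer, such that for $j\geq0$,
\begin{equation}\label{eq:base}
\|\hat x(j)-x_U(j)\|+\|x(j)-x_U(j)\|\lesssim r^j\|x(0)\|.
\end{equation}
Given an exact pair $(a,b)$, define
\begin{equation}\label{eq:design}
z(k)=\sum_t(a_tZ+b_tZ')\,\hat x\big(k-(t+t_0)d\big).
\end{equation}
If $\hat x$ is replaced by $x_U$, the right side equals $x_U(k)$. This follows from Lemma \ref{lem:PF}(ii) and from \eqref{eq:exact}, applied to the coordinates of $\psi(t)=x_U(k-td)$.

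Take $T=\lfloor m/(4d)\rfloor$ and either pair from Lemma \ref{lem:weights}. Its entries are bounded and it is supported in $[0,3T]$. Put $m_0=(3T+t_0)d$. By \eqref{eq:base}, $e_k\lesssim r^{k-m_0}$ for $k\geq m_0$. Since $m-m_0\to\infty$, the observer \eqref{eq:design} settles by time $m$ when $m$ is large.

This observer consists of the fixed one followed by a delay line. It is therefore linear, and it is positive if $a,b\geq0$. Lemma \ref{lem:H2} and Young's inequality give
\begin{equation}\label{eq:cost}
\Delta\lesssim\|a\|+\|Z'\|\,\|b\|.
\end{equation}
The pair in Lemma \ref{lem:weights}(i) gives $\Delta\lesssim T^{-1/2}$, which proves (a). The pair in Lemma \ref{lem:weights}(ii) is nonnegative and gives
\[
\Delta\lesssim N^{-1/2}+\|Z'\|\,NT^{-1/2}.
\]
If $\nu=1$ then $Z'=0$, and we take $N=T_1$. If $\nu\geq2$ we take $N=\lceil T^{1/3}\rceil$. This proves (b). \hfill$\square$

Replacing an estimate $z$ by $\max(z,0)$ increases neither its sensitivity nor its error. The order $m^{-1/2}$ is thus available if one only wants nonnegative estimates and accepts a nonlinear observer. The cube root is the cost of preserving order, which every positive linear observer does.

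\subsection{Observers of fixed order}
The delay line in \eqref{eq:design} grows with $m$. It can be avoided at the cost of a logarithm.

\begin{proposition}\label{prop:fixed}
Under the hypotheses of Theorem \ref{thm:main}, for all large $m$ there is a positive linear observer, of order bounded independently of $m$, that settles by time $m$ and has $\Delta\lesssim(\log m/m)^{1/6}$.
\end{proposition}
\textbf{Proof:} Identify an exponentially decaying sequence with its generating function in $\zeta$, and write $\nabla=1-\zeta$. The $n$th difference annihilates $\mathcal P$. So $(a,b)$ is exact if $a+\nabla b\equiv1$ modulo $\nabla^n$, meaning that $a+\nabla b-1$ has a zero of order at least $n$ at $\zeta=1$.

Let $S_N=(1+N\nabla)^{-1}$. This is a first order filter with nonnegative coefficients, $\|S_N\|_1=1$ and $\|S_N\|^2=1/(2N+1)$. For large $T$ put $N=T^{1/3}$ and $V=S_T$. Then
\begin{align*}
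1&=S_N+N\nabla S_N,\\
1&=V^n+T\nabla(V+V^2+\dots+V^n).
\end{align*}
Expanding in powers of $1-V=T\nabla V$ gives
\[
S_N=\frac{V}{1-(1-N/T)(1-V)}\equiv\sum_{l=1}^nf_lV^l
\]
modulo $\nabla^n$, with $|f_l|\leq2^n$. Combine the two identities with weights $1-\theta$ and $\theta=2^nN/T$. This shows that
\begin{align*}
a&=(1-\theta)S_N+\theta V^n,\\
b&=N\sum_{l=1}^n\big((1-\theta)f_l+2^n\big)V^l
\end{align*}
is an exact pair. Both are nonnegative combinations of a fixed number of cascades of positive first order filters. Hence \eqref{eq:design} has a positive realisation of bounded order. By \eqref{eq:cost}, $\Delta\lesssim T^{-1/6}$.

It remains to bound the settling time. Define $\tau>1$ by $\tau^d=1+1/(2T)$. Both $S_N$ and $V$ are at most $2$ at $\zeta=\tau^d$, so $\sum_t(a_t+b_t)\tau^{td}\lesssim N$. Also
\[
\|\hat x(j)-x_U(j)\|\lesssim T^n\tau^{-j}\|x(0)\|\qquad(j\in\mathbb Z).
\]
For $j\geq0$ this follows from \eqref{eq:base}, and for $j<0$ from $\|x_U(j)\|\lesssim(1+|j|)^n\|x(0)\|$. Substituting in \eqref{eq:design} gives $e_k\lesssim T^{n+1}\tau^{-k}$, and hence $\sum_{k\geq m}e_k\lesssim T^{n+2}\tau^{-m}$. The sum is at most $1$ when $T$ is a sufficiently small constant multiple of $m/\log m$. \hfill$\square$

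\section{Sensitivity for positive Luenberger observers}
\label{Sec:Lue}
For a Luenberger observer, the loss seen in Example \ref{ex:double} recurs at every basic class of a chain. In this section $F=A-LC$, $g_j=F^{j-1}L$ and $\pi_h=2\cdot3^{h-1}$. Note that
\begin{equation}\label{eq:rec}
\pi_h=2+2\sum_{l=1}^{h-1}\pi_l.
\end{equation}

\begin{proposition}\label{prop:Luelower}
Every $L$ satisfying \eqref{eq:feas} has
\[
1-\rho(F)\lesssim\|g\|^{\pi_\nu}.
\]
\end{proposition}
\textbf{Proof:} We may assume that $\eta=\|g\|$ is small. Since $\|L\|\leq\eta$ and $0\leq LC\leq A$, we then have $A/2\leq F\leq A$. By Rothblum's theorem there is a chain of basic classes $I_\nu,\dots,I_1$, with $I_1$ furthest downstream. Let $A_l$ and $F_l$ be the diagonal blocks on $I_l$, and put $\gamma_l=1-\rho(F_l)\in(0,1/2]$. For $0<t\leq1$ define the nonnegative matrices
\[
R=((1+t)I-F)^{-1},\quad R_l=((1+t)I-F_l)^{-1}.
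\]

As $\rho(R_l)=1/(t+\gamma_l)$, some entry of $R_l$ is at least $1/(n(t+\gamma_l))$. Moreover $R_l\geq F_lR_l/(1+t)\geq A_lR_l/4$, and likewise $R_l\geq R_lA_l/4$. Since $A_l$ is irreducible, iterating these inequalities shows that every entry of $R_l$ is $\gtrsim1/(t+\gamma_l)$.

Each entry of $R$ is a sum of nonnegative weights of walks in the graph of $A$. Among the walks from $I_h$ to $I_1$, keep only those that pass from each $I_{l+1}$ to $I_l$ along one fixed shortest path. A walk cannot return to a class it has left, so its pieces inside the classes $I_l$ can be summed independently. This gives
\[
R_{ij}\gtrsim\prod_{l\leq h}\frac1{t+\gamma_l}\qquad(i\in I_1,\ j\in I_h).
\]

Let $a_*$ be the least positive entry of $A$, and let $s$ be the largest entry of $A_h-F_h$. Then $F_h\geq(1-s/a_*)A_h$, so $s\geq a_*\gamma_h$. The matrix $A_h-F_h$ is a diagonal block of $LC\geq0$. Therefore
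\[
\gamma_h\prod_{l\leq h}\frac1{t+\gamma_l}\lesssim\|RLC\|
\lesssim\sum_{j\geq1}\frac{\|g_j\|}{(1+t)^j}\leq\frac{\eta}{\sqrt t},
\]
where the last step is the Cauchy--Schwarz inequality. Taking $t=\gamma_h$ gives
\[
\sqrt{\gamma_h}\lesssim\eta\prod_{l<h}(\gamma_h+\gamma_l).
\]
If $\gamma_l\leq\gamma_h$ for some $l<h$, this implies $\sqrt{\gamma_h}\lesssim\eta\gamma_h$, which is impossible for small $\eta$. Hence $\gamma_h<\gamma_l$ for all $l<h$, and
\[
\gamma_h\lesssim\eta^2\prod_{l<h}\gamma_l^2.
\]
By induction and \eqref{eq:rec}, $\gamma_h\lesssim\eta^{\pi_h}$. The result follows because $1-\rho(F)\leq\gamma_\nu$. \hfill$\square$

Rescaling the rows of any one feasible gain attains this bound.

\begin{proposition}\label{prop:Lueupper}
Suppose that some gain $L_0$ satisfies \eqref{eq:feas}. For every $\lambda>1$ close enough to $1$, there is an $L$ satisfying \eqref{eq:feas} such that
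\begin{align*}
\|(\lambda^jg_j)_j\|&\lesssim(\lambda-1)^{1/\pi_\nu},\\
\sum_{k\geq0}\lambda^k\|F^k\|&\lesssim(\lambda-1)^{-2}.
\end{align*}
\end{proposition}
\textbf{Proof:} Define the height of a basic class as the largest number of basic classes in a chain that starts with it. Heights lie between $1$ and $\nu$ and strictly decrease along chains. For small $\eta>0$ put $\theta_h=\eta^{\pi_h}$. Form $L$ from $L_0$ by multiplying the rows in each basic class of height $h$ by $\theta_h$, and setting all other rows to zero. Then $0\leq LC\leq L_0C\leq A$.

On a basic class $S$ of height $h$, the diagonal block of $F$ is $F_S=A_S-\theta_hB_S$, where $B_S\geq0$ is the block of $L_0C$. We have $B_S\neq0$ because $\rho(A-L_0C)<1$. The Perron root of $A_S$ is simple, with positive left and right eigenvectors. So the Perron root of $A_S-\theta B_S$ has negative derivative at $\theta=0$, and its Perron vector stays near that of $A_S$. Consequently there is $c_1>0$ such that, for small $\eta$ and every basic class,
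\[
\|F_S^j\|\lesssim(1-2c_1\theta_h)^j.
\]
Choose $\eta$ so that $\lambda=1+c_1\theta_\nu$. The sequence $((\lambda F_S)^j)_j$ then has $l_1$ norm $\lesssim\theta_h^{-1}$ and $l_2$ norm $\lesssim\theta_h^{-1/2}$. On a class that is not basic, $F_S=A_S$ and the $l_1$ norm is bounded.

The matrix $F$ is block triangular. Each block of $((\lambda F)^j)_j$ is therefore a finite sum, over chains, of shifted convolutions of these diagonal sequences with bounded matrices between them. Only chains that start at a basic class contribute to $(\lambda^jg_j)_j$. Suppose that this class has height $h$. Use the $l_2$ norm for its sequence and the $l_1$ norm for the others. By Young's inequality and \eqref{eq:rec}, the contribution has norm
\[
\lesssim\theta_h\cdot\theta_h^{-1/2}\prod_{l<h}\theta_l^{-1}=\eta.
\]
This gives the first estimate. Using $l_1$ norms throughout gives
\[
\sum_k\lambda^k\|F^k\|\lesssim\prod_{l\leq\nu}\theta_l^{-1}\leq\theta_\nu^{-2}.
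\]
This is the second estimate, and it implies $\rho(F)<1/\lambda$. \hfill$\square$

By Lemma \ref{lem:H2}, the two propositions already give the trade-off in terms of the convergence rate. If \eqref{eq:feas} is feasible and $\gamma>0$ is small, the least sensitivity subject to \eqref{eq:feas} and $\rho(A-LC)\leq1-\gamma$ has order $\gamma^{1/\pi_\nu}$.

\textbf{Proof of Theorem \ref{thm:main}(c):} The error is $x(k)-z(k)=F^kx(0)$. Taking large multiples of a nonnegative Perron vector of $F$ shows that $e_k\geq(1-\gamma)^k$, where $\gamma=1-\rho(F)$. Settling by time $m$ thus requires $(1-\gamma)^m\leq\gamma$. For large $m$ this forces $\gamma\geq(\log m)/(2m)$. Proposition \ref{prop:Luelower} and Lemma \ref{lem:H2} now give the lower bound.

For the upper bound, apply Proposition \ref{prop:Lueupper} with $\lambda=1+3(\log m)/m$. The sensitivity has the required order, and $\sum_{k\geq m}e_k\lesssim\lambda^{-m}(\lambda-1)^{-2}$, which tends to zero. \hfill$\square$

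For $\nu\geq3$, comparison with Proposition \ref{prop:fixed} shows that a fixed number of extra observer states improves on every positive Luenberger observer by a power of $m$.

\section{General mechanisms and unstable systems}
\label{Sec:ext}
\subsection{Mechanisms other than output perturbation}
Adding white noise at the output is only one way to obtain privacy. We now show that a gap between general and order-preserving designs remains under any mechanism.

Let $M$ be a causal randomised map whose outputs have finite variance. Its \emph{mean} is the causal map $\Phi(y)=\mathbb E M(y)$. Its \emph{noise level} is the worst-case standard deviation
\[
\sigma(M)=\sup_{y,k}\big(\mathbb E\|M(y)(k)-\Phi(y)(k)\|^2\big)^{1/2},
\]
where $y$ ranges over all input signals. Let $\sigma_{\rm all}(m)$ be the infimum of $\sigma(M)$ over the $(\epsilon,\delta)$-differentially private $M$ whose mean settles by time $m$. Define $\sigma_{\rm ord}(m)$ in the same way, with the mean also required to be order preserving.

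\begin{theorem}\label{thm:mech}
Fix $\epsilon>0$ and $0<\delta<1/2$. Under the hypotheses of Theorem \ref{thm:main}, for large $m$ we have $\sigma_{\rm all}(m)\asymp m^{-1}$ and
\[
\sigma_{\rm ord}(m)\asymp
\begin{cases}m^{-1},&\nu=1,\\ m^{-1/2},&\nu\geq2.\end{cases}
\]
The order of $\sigma_{\rm ord}(m)$ is attained by a mechanism whose mean is a positive linear observer.
\end{theorem}
\textbf{Proof:} Fix $s>0$ with $s^2>(1+e^\epsilon)/(1-\delta)$, and let $y\sim y'$. Suppose that $\Phi(y)(k)$ and $\Phi(y')(k)$ are more than $2s\sigma$ apart. Consider the closed ball of radius $s\sigma$ about $\Phi(y)(k)$. By Chebyshev's inequality, the $k$th output lies in this ball with probability at least $1-s^{-2}$ under $y$, and at most $s^{-2}$ under $y'$. Privacy then gives $1-s^{-2}\leq e^\epsilon s^{-2}+\delta$, contrary to the choice of $s$. Hence $\Delta_\infty(\Phi)\leq2s\sigma$, and the lower bounds follow from Proposition \ref{prop:lower} with $q=\infty$.

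For the upper bounds we add the noise between two filters, as in the two-stage architecture of \cite{LeNyPappas}. Use the observer \eqref{eq:design} with $T=\lfloor m/(4d)\rfloor$ and the pair in Lemma \ref{lem:weights}(ii). Form the signals
\begin{align*}
s_1(k)&=N^{-1/2}\sum_{t=0}^{N-1}\hat x(k-td),\\
s_2(k)&=T_1^{-1/2}\sum_{t=0}^{T_1-1}\hat x(k-td).
\end{align*}
By Lemma \ref{lem:H2} and Young's inequality, the map $y\mapsto(s_1,s_2)$ has sensitivity $\lesssim1$. White Gaussian noise of constant variance therefore makes it $(\epsilon,\delta)$-differentially private.

The output \eqref{eq:design} is obtained by filtering $s_1$ and $s_2$ and adding the results. The two filters have taps spaced $d$ apart, delayed by $t_0d$, with coefficients
\begin{gather*}
(1-\theta)N^{-1/2}\mu_NZ,\\
T_1^{-1/2}\big(\theta\,(\chi_{\{T\}}*\mu_{T_1})Z+\tilde bZ'\big).
\end{gather*}
Apply these filters to the noisy signals. The resulting mechanism is private and its mean is \eqref{eq:design}. The $l_2$ norms of the filters give
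\[
\sigma\lesssim\frac1N+\frac1T+\|Z'\|\frac NT.
\]
Take $N=T_1$ if $\nu=1$, and $N=\lceil\sqrt T\rceil$ otherwise. For $\sigma_{\rm all}$ use the pair in Lemma \ref{lem:weights}(i). Only $s_2$ is then needed, and the second filter $T_1^{-1/2}fZ$ has norm $\lesssim1/T$. \hfill$\square$

\subsection{Slightly unstable systems}
For an unstable system, a linear observer cannot have arbitrarily small sensitivity, however slowly it converges. The next result finds this floor for the system $(\lambda A,C)$ as $\lambda\downarrow1$.

\begin{theorem}\label{thm:unstable}
Let $(A,C)$ satisfy the hypotheses of Theorem \ref{thm:main}. As $\lambda\downarrow1$, the infimal $l_2$ sensitivity for the system $(\lambda A,C)$, with no constraint on the settling time, has order
\begin{enumerate}
\item[(a)] $(\lambda-1)^{1/2}$ over linear observers;
\item[(b)] $(\lambda-1)^{1/2}$ if $\nu=1$, and $(\lambda-1)^{1/6}$ if $\nu\geq2$, over positive linear observers;
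\item[(c)] $(\lambda-1)^{1/(2\cdot3^{\nu-1})}$ over positive Luenberger observers, provided that \eqref{eq:feas} is feasible for $(A,C)$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} Replacing $(A,F,G)$ by $(\lambda A,\lambda F,\lambda G)$ multiplies $g_j$ by $\lambda^j$ and the error at time $k$ by $\lambda^k$. This scaling and its inverse preserve positivity and the Luenberger form.

For the upper bounds in (a) and (b), scale the observers \eqref{eq:design} built from Lemma \ref{lem:weights} for $m=\lfloor1/(\lambda-1)\rfloor$. They remain stable and convergent when $\lambda r<1$. The impulse response of the fixed observer keeps a bounded $l_1$ norm, and the taps of the delay line grow by a factor of at most $\lambda^m\leq3$. So \eqref{eq:cost} still holds. The upper bound in (c) is Proposition \ref{prop:Lueupper}.

Conversely, write the impulse response of a linear observer for $(\lambda A,C)$ as $(\lambda^jg_j)_j$, and let $\eta$ be its norm. Then $g$ is the impulse response of a linear observer for $(A,C)$, and
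\[
\|g\|\leq\eta,\qquad\|g\|_1\leq\eta/\sqrt{\lambda-1}.
\]
Convergence along the solution $x(k)=v$ gives $\sum_jg_jCv=v$. Hence $\|g\|_1\gtrsim1$. By Lemma \ref{lem:H2}, this proves (a), and also (b) for $\nu=1$.

Suppose that $\nu\geq2$ and that the observer is positive. Since $g$ decays exponentially, convergence along $x(k)=u+kv$ gives
\begin{equation}\label{eq:moment}
\sum_jj\,g_jCv=\sum_jg_jCu-u.
\end{equation}
Fix $i$ with $v_i>0$. Then $a_j=(g_jCv)_i/v_i$ is a probability sequence with $\|a\|\lesssim\eta$. By the Cauchy--Schwarz inequality, at most half of its mass lies on $j\leq1/(4\|a\|^2)$. Its mean is therefore $\gtrsim\eta^{-2}$. Now \eqref{eq:moment} yields
\[
\eta^{-2}\lesssim\|g\|_1+1\lesssim\|g\|_1\leq\eta/\sqrt{\lambda-1},
\]
which proves (b). In case (c), the unscaled observer has $\rho(F)<1/\lambda$, and Proposition \ref{prop:Luelower} gives the lower bound. \hfill$\square$

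\section{Conclusions and future work}
For positive systems of spectral radius one that admit a positive linear observer, the order of the trade-off between $l_2$ sensitivity and settling time depends only on the index $\nu$. If $\nu=1$, positivity costs a constant factor. This includes compartmental systems and the boundary case $\|A\|=1$ of \cite{MM18}, since the powers of $A$ are then bounded. If $\nu\geq2$, preserving order replaces the optimal sensitivity by its cube root, and the optimal noise level of a general mechanism by its square root. For $\nu\geq3$ the Luenberger form causes a further polynomial loss, which a positive observer of fixed order avoids.

Our estimates hold for a fixed pair $(A,C)$, and we have not optimised their constants. Three questions remain.
\begin{itemize}
\item What bounds hold uniformly over nonnegative matrices of a given size and bounded norm whose spectral radius is close to one? Stable modes near the unit circle may change the exponents.
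\item What is the least order of a positive observer that attains the exponent $1/6$?
\item Does the lower bound in Theorem \ref{thm:unstable}(b) extend to nonlinear order-preserving observers?
\end{itemize}

\end{document}
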